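# Maximal Multistability of a Binary Neural Network with Gaussian Quenched Disorder and One Stimulus per Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many stationary firing-rate states can be made to coexist in a random binary neural network by acting only on its external stimuli. The network has $N$ fully connected neurons, with independent centered Gaussian weights of equal variance, with or without autapses. Each neuron receives its own stimulus, which may be chosen after the weights are known. We prove that, with probability tending to one, the largest degree of multistability lies between $e^{c\sqrt N}$ and $e^{C\sqrt N}$, for absolute constants $c,C>0$. The lower bound is obtained by silencing neurons according to the reciprocity of their connections. The upper bound compares the number of stationary states with the inverse determinant of the linearized network. We also derive upper bounds, not claimed to be sharp, for shared stimuli and for arbitrary independent and identically distributed weights.

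**Keywords:** stationary states, multistability diagram, binary neural network, quenched disorder, stimulus control, Ginibre ensemble, characteristic polynomial

## 1 Introduction

Coexisting stationary states are a classical model of memory in neural circuits. They are usually created by modifying the synapses. However, a circuit with frozen synapses can also be reconfigured by its afferent inputs [1, 2], and it is natural to ask how far this second mechanism can go.

For binary networks with random weights, stationary states have been counted at stimuli that are fixed in advance. Their mean number is exponential in the network size when the weights are symmetric [3], or when the neurons have strong self-couplings [4]. It is of order one for centered, fully asymmetric weights at zero field [5–7]. Its fluctuations in sparse networks were studied recently in [8].

Fasoli and Panzeri [9, 10] considered all the stimuli at once. They showed that each firing-rate state is stationary on a hyperrectangle of the stimuli space. The overlaps of these hyperrectangles form the *multistability diagram*, and the number of hyperrectangles that cover a point is its *degree of multistability*. For networks with quenched disorder, they calculated the distribution of each single hyperrectangle [10].

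In the present paper we studied a joint property of the $2^N$ hyperrectangles: *what is the largest degree of multistability $\mathcal M^*$ in the diagram of one network realization?* When each neuron has its own stimulus, every state appears somewhere in the diagram, and the question is how many can appear together. For fully connected networks with independent standard Gaussian weights we proved that, with probability tending to one,

$$c\sqrt N\le\log\mathcal M^*\le C\sqrt N.\tag{1}$$

Stimuli alone can therefore create a stretched-exponential number of stationary states, and no more.

A short counting argument gives the upper bound $C\sqrt N\log N$. The extra logarithm reflects the fine tuning of $N$ real parameters, and most of our work goes into removing it. To this end we compared the number of coexisting states with $1/|\det(\mathrm{Id}-DJ)|$, where $D$ is a diagonal matrix of effective gains, and we bounded this determinant uniformly in $D$.

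**Paper Outline:** In SubSec. (2.1) we defined the model. In SubSec. (2.2) we proved the lower bound, and in SubSec. (2.3) we derived a general counting principle. SubSecs. (2.4) and (2.5) contain the estimates for the upper bound. In Sec. (3) we stated the theorems and completed their proofs. In Sec. (4) we discussed earlier work, limitations and open problems.

## 2 Materials and Methods

### 2.1 The Network Model

As in [10], a state $\nu\in\{0,1\}^N$ is stationary for the stimuli $I\in\mathbb R^N$ if

$$\nu=\mathscr H(J\nu+I-\theta).\tag{2}$$

Here $\theta$ is a fixed vector of thresholds, and $\mathscr H$ is the coordinatewise Heaviside function, with $\mathscr H(0)=1$. We call $\mathcal M(J,I)$ the number of solutions, and we set

$$\mathcal M^*(J)=\max_{I\in\mathbb R^N}\mathcal M(J,I).$$

In the *Gaussian network*, $J_{ij}=W_{ij}$ for $i\ne j$ and $J_{ii}=T_iW_{ii}$. The $W_{ij}$ are standard normal, the $T_i$ are Bernoulli with any parameter $P^{\rm aut}\in[0,1]$, and all these variables are independent.

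Three properties follow directly from Eq. (2).

- **(M1)** Multiplying a row of $J$ by a positive number does not change $\mathcal M^*$.
- **(M2)** Neurons can be silenced by their stimuli, so $\mathcal M^*(J_\Gamma)\le\mathcal M^*(J)$ for every principal submatrix $J_\Gamma$. At given stimuli, a pattern outside $\Gamma$ has at most $\mathcal M^*(J_\Gamma)$ stationary completions.
- **(M3)** Increasing $J_{ii}$ destroys no stationary state. If the increase is at least $1$, this remains true when $\theta_i$ is also raised by any amount in $[0,1]$.

**Notation.** Throughout, $N$ is large, $\ell=\log N$, and $c,C$ are positive absolute constants. We write $a\lesssim b$, or $a=\tilde O(b)$, if $|a|\le\ell^Cb$. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, operator and Frobenius norms.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. We have $\varphi(a)^2\le\frac2\pi\Phi(a)\Phi(-a)$ and $0\le-(\log\Phi)''\le1$. Mills' ratio, applied separately for $|a|\le\ell$ and $|a|>\ell$, gives

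$$(1+|a|)\varphi(a)\lesssim\Phi(a)\Phi(-a)+\tfrac1N\lesssim\varphi(a)+\tfrac1N,\qquad-(\log\Phi)''\lesssim-\log\Phi+\tfrac1N.\tag{3}$$

It also gives $(1+|a|)|w'(a)|\lesssim w(a)$ for $w=\varphi+1/N$ and for $w=-\log\Phi+1/N$. Hence, for both functions and for $\delta\le N^{-c}$,

$$|a'-a|\le\delta(1+|a|)\quad\Longrightarrow\quad w(a')=(1+\tilde O(\delta))\,w(a).\tag{4}$$

Besides the Hoeffding and Bernstein inequalities, we used the following known results.

- *Gaussian isoperimetry* [11]. If a set has standard Gaussian measure at least $c$, the points at distance more than $t$ from it have measure at most $e^{-t^2/4}$, for $t\ge t_0(c)$.
- *Urysohn's inequality* [11]. For bounded $E\subset\mathbb R^k$, let $\mathrm{wid}(E)=\mathbb E\sup_{y\in E}\omega\cdot y$, with $\omega$ standard Gaussian. For every ball $B$, $\mathrm{vol}(E)/\mathrm{vol}(B)\le(\mathrm{wid}(E)/\mathrm{wid}(B))^k$.
- *Gaussian Hölder inequality* [12, Thm. 1]. Let $\xi^1,\dots,\xi^K$ be jointly Gaussian vectors, each standard, whose joint covariance has norm at most $p$. Then $\mathbb P(\xi^a\in E_a\ \forall a)\le\prod_a\mathbb P(\xi^a\in E_a)^{1/p}$.
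- *Matrix Chernoff bound* [13]. For i.i.d. vectors $x^a\in\mathbb R^N$ with $|x^a|^2\le R$, $\mathbb E\|\sum_{a\le K}x^ax^{a\top}\|\le2K\|\mathbb Exx^\top\|+R\ell$.

### 2.2 Selection of Reciprocally Connected Neurons

In this subsection we proved the lower bound. Let $q=2\lfloor N/20\rfloor$. We consider only the neurons with $J_{ii}\ge0$, and by (M3) we may set their autapses to zero. Let $\Gamma_1$ be the first $q/2$ of them. Let $\Gamma_2$ be the first $q/2$ of the remaining ones that satisfy

$$\sum_{i\in\Gamma_1}J_{ij}J_{ji}>0.$$

These sets exist with probability $1-e^{-cN}$. We silence all other neurons.

In the rest of this subsection, $J$ denotes an unconditioned $q\times q$ standard Gaussian matrix with zero diagonal. For $j\in\Gamma_2$, let $e_j$ be the unit vector along $(J_{ij})_{i\in\Gamma_1}$, extended by zeros. Let $u_j=J_j\cdot e_j$, where $J_j$ is the $j$th row. The selected subnetwork has the law of $J+\Delta$, where $\Delta$ has rows $(|u_j|-u_j)e_j$ for $j\in\Gamma_2$ and zero rows otherwise.

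For $s\in\{\pm1\}^q$ and $T=7q+1$, define

$$Z_J(s)=\prod_i\Phi\big(s_i(Js)_i/\sqrt T\big),\qquad Z_J=\sum_sZ_J(s).\tag{5}$$

Setting $s=2\nu-\mathbf 1$ shows that $Z_J$ is the mean of $\mathcal M(J,I)$ for $I=\theta-\frac12J\mathbf 1+\frac12\sqrt T\zeta$, with $\zeta$ standard Gaussian. It therefore suffices to bound $Z_{J+\Delta}$ from below. Since $(\log\Phi)''\ge-1$, every matrix $E$ satisfies

$$Z_{J+E}(s)\ge Z_J(s)\,e^{L(s,E)-\|E\|^2},\qquad L(s,E)=\frac{\psi\cdot Es}{\sqrt T},\qquad\psi_i=s_i\frac\varphi\Phi\Big(\frac{s_i(Js)_i}{\sqrt T}\Big).\tag{6}$$

#### 2.2.1 The Network Before Selection

For two states, put $o_i=s_is_i'$ and $Q=\sum_io_i$. By independence of the rows and monotonicity of the arcsine,

$$4^q\,\mathbb EZ_J(s)Z_J(s')=\prod_i\Big(1+\frac2\pi o_i\arcsin\frac{Q-o_i}{8q}\Big)\le\exp\Big(\frac2\pi Q\arcsin\frac Q{8q}\Big)\le e^{Q^2/8q}.$$

Let $\langle\cdot\rangle$ denote the average over independent states with weights $Z_J(s)/Z_J$. We obtain $\mathbb E[Z_J^2\langle e^{Q^2/8q}\rangle]\le\sqrt2$, while $\mathbb EZ_J=1$. By the Paley–Zygmund and Markov inequalities, with probability at least $c$ we have

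$$Z_J\ge\tfrac12,\qquad\langle|Q|\rangle\le C\sqrt q,\qquad\|J\|\le3\sqrt q.$$

For such a matrix $|\psi|^2\le Cq$, so

$$\|\langle\psi s^\top\rangle\|_F^2=\langle(\psi\cdot\psi')Q\rangle\le Cq^{3/2}.$$

Eq. (6) and Jensen's inequality then give $\log Z_{J+E}\ge-1-Cq^{1/4}\|E\|_F-\|E\|_F^2$. By isoperimetry at distance $q^{1/5}$,

$$\mathbb P\big(\log Z_J\ge-Cq^{9/20}\big)\ge1-e^{-cq^{2/5}}.\tag{7}$$

#### 2.2.2 The Gain Produced by Selection

We claim that

$$\mathbb E\sum_sZ_J(s)\,\mathbf 1\{L(s,\Delta)<c\sqrt q\}\le e^{-c\sqrt q}.\tag{8}$$

Conjugate $J$ by $\mathrm{diag}(s)$. The left side becomes the probability that $L(\mathbf 1,\Delta)<c\sqrt q$ when the rows are independent, with densities $2\Phi(J_i\cdot\mathbf 1/\sqrt T)$ relative to the Gaussian law.

These densities are at most $2$. Each off-diagonal entry now has second moment $1$ and mean $(4\pi q)^{-1/2}$. Thus, with probability $1-e^{-cq^{3/5}}$:

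- the block $(J_{ij})_{i\in\Gamma_1,j\in\Gamma_2}$ has norm at most $C\sqrt q$;
- its columns have norms $\sqrt{q/2}\,(1+O(q^{-1/5}))$;
- its entries sum to at least $cq^{3/2}$.

On this event the numbers $\alpha_j=e_j\cdot\mathbf 1$ satisfy $\sum\alpha_j\ge cq$ and $\sum\alpha_j^2\le Cq$.

Given the rows in $\Gamma_1$,

$$\sqrt T\,L(\mathbf 1,\Delta)=\sum_{j\in\Gamma_2}\alpha_j\,\psi_j(|u_j|-u_j),$$

and the variables $\psi_j(|u_j|-u_j)$ are independent and uniformly subexponential. Their means are

$$2\,\mathbb E_{\rm Gauss}\big[\varphi(J_j\cdot\mathbf 1/\sqrt T)\,|u_j|\big]=c_q+O(|\alpha_j|/\sqrt q),\qquad c_q\ge c,$$

because the two Gaussian variables involved have correlation $\alpha_j/\sqrt{q-1}$. The sum therefore has mean at least $cq$. Since $\max|\alpha_j|\le\sqrt q$, Bernstein's inequality proves Eq. (8).

By Eqs. (7) and (8), with probability $1-e^{-cq^{2/5}}$ the states with $L(s,\Delta)\ge c\sqrt q$ carry at least half of $Z_J$. With the same probability, $\|\Delta\|\le C\max|u_j|\le Cq^{1/5}$. Eq. (6) now yields

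$$\log Z_{J+\Delta}\ge c\sqrt q-Cq^{9/20},$$

which is the lower bound in Eq. (1).

### 2.3 A Counting Principle

Let all the entries of the $N\times N$ matrix $J$ be i.i.d. The power $(\mathcal M^*)^k$ is at most the number of binary $N\times k$ matrices $V$ whose columns are stationary for a common stimulus. Such a $V$ is determined by $JV$ and by its own row sums, because in each row the ones occupy the positions of the largest fields.

Group the matrices $V$ according to their row sums and to the law of $JV$. Within a group, different matrices require $JV$ to lie in disjoint sets, so their probabilities sum to at most one.

For standard Gaussian weights, the law of $JV$ depends only on $V^\top V$. In general, it depends only on how many rows of $V$ equal each element of $\{0,1\}^k$. Therefore

$$\mathbb E(\mathcal M^*)^k\le(k+1)^N\times\begin{cases}(N+1)^{k^2},&\text{Gaussian weights},\\(N+1)^{2^k},&\text{arbitrary weights}.\end{cases}\tag{9}$$

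If fixed groups of neurons share $\mathfrak P$ stimuli, it suffices to know the number of ones in each group. The factor $(k+1)^N$ then becomes $(Nk+1)^{\mathfrak P}$. For a stimulus fixed in advance the factor disappears, and $k=1$ gives $\mathbb E\mathcal M(J,I)\le N+1$.

### 2.4 Structure of a Set of Coexisting States

#### 2.4.1 Discretization of the Stimuli

Let $S$ be a largest set of coexisting stationary states of the Gaussian network. Replace the diagonal of the connectivity matrix by $|W_{ii}|+1$, and from now on call the resulting matrix $J$. By (M3), $S$ stays stationary while each threshold ranges over an interval of length one.

Let $\gamma$ be the law of a matrix with i.i.d. standard normal entries. The density of $|W_{ii}|+1$ relative to the normal law has second moment at most $4e$. By Cauchy–Schwarz, $\mathbb P(J\in E)\le e^{2N}\gamma(E)^{1/2}$. The same holds for a submatrix $J_\Gamma$, with $|\Gamma|$ in place of $N$.

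Apply Eq. (9) to submatrices, with $k=\lceil N^{0.48}\rceil$, and take a union bound. With probability $1-e^{-N^{0.97}}$,

$$\max_{i,j}|J_{ij}|<N,\qquad\mathcal M^*(J_\Gamma)\le e^{\sqrt N}\quad\text{for all }|\Gamma|\le N^{0.91}.\tag{10}$$

We assume Eq. (10). All further probabilities involving $J$ are calculated under $\gamma$. We call an event *negligible* if its $\gamma$-probability is at most $e^{-10N}$. Such an event has true probability at most $e^{-3N}$.

A *frame* is a pair $(m,\tau)$, with $m\in[0,1]^N\cap N^{-2}\mathbb Z^N$ and $\tau\in[-N^2,N^2]^N\cap\mathbb Z^N$. There are at most $e^{CN\ell}$ frames. Given a frame, we write

$$x=\nu-m,\qquad v_i=m_i(1-m_i),\qquad n=\sum_iv_i.$$

We say that $\nu$ is *held* if $\nu=\mathscr H(Jx-\tau)$. For every $m$ on the grid, some $\tau$ holds all of $S$.

Inner products between the vectors $x$ take at most $N^C$ values. Moreover, at most $e^{C(R+1)\ell}$ states satisfy $|x|^2\le R$, since they differ from the rounding of $m$ in at most $4R$ places.

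#### 2.4.2 A Concentrated Measure on the States

For a probability measure $\mu$ on $S$, let $H(\mu)$ be its entropy, and let $h(\mu)$ be the sum of the entropies of its marginals. Choose $\mu$ to maximize

$$H(\mu)-\frac{\sqrt N}\ell\log(1+h(\mu)).$$

Then $H(\mu)\ge\log|S|-2\sqrt N$. Since $H(\mu)\le\log2+\mu(S')\log|S'|+(1-\mu(S'))\log|S|$,

$$\mu(S')\ge\tfrac12\quad\Longrightarrow\quad|S'|\ge|S|e^{-5\sqrt N}.\tag{11}$$

By concavity of the logarithm, $\mu$ also maximizes $H-\lambda h$, where $\lambda=\sqrt N/(\ell(1+h(\mu)))$. Let $\pi$ be the product of the marginals of $\mu$. For every product measure $\pi'$ and every $\mu'$, we have $h(\mu')\le-\mathbb E_{\mu'}\log\pi'$. The Gibbs variational principle therefore gives

$$\log\sum_S\pi'(\nu)^\lambda\le H(\mu)-\lambda h(\mu)\le\log\sum_S\pi(\nu)^\lambda.$$

Taking $\pi'=\pi$ shows that $\mu\propto\pi^\lambda$ on $S$. Taking $\pi'\propto\pi e^{u\cdot\nu}$ then gives

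$$\mathbb E_\mu e^{\lambda u\cdot\nu}\le(\mathbb E_\pi e^{u\cdot\nu})^\lambda\qquad\forall u\in\mathbb R^N.\tag{12}$$

We choose the frame by rounding the mean of $\mu$ to the grid. Since $h(\mu)\le C(1+n\ell)$, the number $\Lambda=C\ell^2(1+n/\sqrt N)$ is at least $1/\lambda$. Expanding Eq. (12) to second order, we get

$$\mathbb E_\mu(u\cdot x)^2\le\Lambda\sum_i(v_i+N^{-1})u_i^2.\tag{13}$$

Hoeffding's lemma in Eq. (12) shows that, for every matrix $L$ with at most $N$ rows,

$$\mu\big(|Lx|>\ell\sqrt\Lambda\,\|L\|_F\big)\le N^{-10}.\tag{14}$$

Eq. (13) also controls squared norms, because $x_i^2=v_i+(1-2m_i)x_i$.

#### 2.4.3 Chains of Stationary States

Set $K=2\lceil\ell\sqrt N\rceil$, so that the number of frames is at most $e^{CK\sqrt N}$. A *chain* is a sequence of $k\le K$ held states whose vectors $x^1,\dots,x^k$ are linearly independent.

Let $X$ be the matrix with these columns, let $U$ be its Gram–Schmidt orthonormalization, and let $G=JU$. For a further state $\nu$, define

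$$y=U^\top x,\qquad r=|x-Uy|,\qquad\xi=J(x-Uy)/r.$$

This state is held exactly when

$$\nu=\mathscr H(Gy+r\xi-\tau).\tag{15}$$

For fixed states, $G$ and $\xi$ are independent and standard Gaussian. Whether the first $k$ states are held depends only on $G$. Given $G$, the further state is held with probability

$$P_{y,r}(\nu)=\prod_i\Phi\big((2\nu_i-1)(Gy-\tau)_i/r\big).\tag{16}$$

Below we single out a class of *regular* chains. We show that every regular chain of length less than $K$ has a set of regular extensions of $\mu$-measure at least $1/2$. By Eq. (11), the number $\mathcal N$ of regular chains of length $K$ then satisfies

$$\mathcal N\ge\big(|S|e^{-5\sqrt N}\big)^K.\tag{17}$$

Regularity does not refer to $S$ or $\mu$, so $\mathcal N$ can be bounded through expectations taken at a fixed frame.

Let $\mathcal A$ be the set of $N\times k$ matrices $G_0$ with entries bounded by $\ell$ such that, for every $y$,

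$$G_0y=b'+b'',\qquad\|b'\|_\infty\le\ell|y|,\qquad|b''|\le\ell\sqrt K|y|.\tag{18}$$

This set has Gaussian measure $1-o(1)$. Indeed, for a fixed unit vector $y$, isoperimetry applied to the cube $[-\ell,\ell]^N$ bounds the failure probability by $e^{-c\ell^2K}$. A union bound over a $1/N$-net of the sphere completes the argument.

#### 2.4.4 The Case of Small Variance

Suppose that $n<N^{0.51}$, so that $\Lambda\lesssim N^{0.01}$. Let $\Gamma=\{i:v_i>N^{-0.4}\}$, let $F$ be its complement, and let $n_F=\sum_Fv_i$. Then $|\Gamma|\le N^{0.91}$.

If $n_F\le N^{0.49}$, half of $\mu$ is carried by states with $|x_F|^2\le2n_F+2$. These states have at most $e^{\sqrt N}$ patterns on $F$. Property (M2) and Eqs. (10) and (11) give $|S|\le e^{7\sqrt N}$.

Otherwise, we form chains with $x_F$ in place of $x$, and we condition on the columns of $J$ in $\Gamma$. Eqs. (15) and (16) then hold with $\tau-Jx_\Gamma$ in place of $\tau$. Put $\delta=N^{-0.1}$ and $\mathcal T=\{i:|(Gy)_i|>\delta\sqrt{n_F}\}$. A chain is regular if each of its steps satisfies

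$$|x|^2\le2n,\qquad|r/\sqrt{n_F}-1|\le\delta,\qquad|\mathcal T|\le N^{0.4}.$$

**Existence of extensions.** There are $\exp\tilde O(N^{1.01})$ choices of a frame and a sequence with $|x^a|^2\le2n$. By isoperimetry, outside a negligible event all of them satisfy $G=G_0+\Delta$, with $G_0\in\mathcal A$ and $\|\Delta\|_F^2\lesssim N^{1.01}$.

By Eq. (13), on a set of $\mu$-measure at least $1/2$ we have $|x|^2\le2n$ and

$$|x_F|^2=n_F(1+\tilde O(N^{-0.24})),\qquad|y|^2\lesssim N^{0.11},\qquad|\Delta y|^2\lesssim N^{0.62}.$$

By Eq. (18), $Gy$ is then the sum of a vector with entries $\tilde O(N^{0.055})$ and a vector of squared norm $\tilde O(N^{0.62})$. Since $\delta^2n_F\ge N^{0.29}$, we get $|\mathcal T|\lesssim N^{0.33}$. This proves Eq. (17).

**Mean number of extensions.** Fix $\mathcal T$. By Eq. (4), a regular extension is held with probability at most $e\,P_0(\nu)^{1-\delta'}$, where $\delta'\lesssim\delta$ and

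$$P_0(\nu)=\prod_{i\notin\mathcal T}\Phi\big((2\nu_i-1)(Jx_\Gamma-\tau)_i/\sqrt{n_F}\big).$$

Fix $\nu$ on $\mathcal T$ and sum $P_0$ over its other coordinates. The factors in $F\setminus\mathcal T$ sum to one. What remains is the mean number of stationary states of the subnetwork $\Gamma\setminus\mathcal T$ under independent Gaussian stimuli. Hence $\sum_\nu P_0(\nu)\le2^{|\mathcal T|}\mathcal M^*(J_\Gamma)$.

Only $e^{Cn\ell}$ states are involved, so Hölder's inequality removes the exponent $1-\delta'$ at a cost $e^{C\delta'n\ell}=\exp\tilde O(N^{0.41})$. After summing over $\mathcal T$, the mean number of regular extensions is at most $e^{2\sqrt N}$ whenever $\mathcal M^*(J_\Gamma)\le e^{\sqrt N}$.

Iterating, and using Markov's inequality with a union bound over frames, we get $\mathcal N\le e^{CK\sqrt N}$ outside a negligible event. By Eq. (17), $|S|\le e^{C\sqrt N}$.

#### 2.4.5 The Case of Large Variance: Construction of Regular Chains

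From now on $n\ge N^{0.51}$. Define

$$\sigma=\sqrt n,\quad\varepsilon=K/n,\quad\bar p_i=\Phi(-\tau_i/\sigma),\quad w_i=\varphi(\tau_i/\sigma)+N^{-1},$$

$$d_i=\varphi(\tau_i/\sigma)/\sigma,\quad D=\mathrm{diag}(d),\quad g=|d|^2.$$

Note that $1/K\le\varepsilon\le N^{-0.009}$, $\Lambda\lesssim1/\varepsilon$ and $\|D\|\le1/\sigma$. Any fixed positive power of $\varepsilon$ absorbs all the logarithmic factors.

We add to the definition of $\mathcal A$ the condition $\|DG_0\|\le\sqrt g+2\sqrt\varepsilon$. It holds with probability $1-o(1)$, by Gordon's bound $\mathbb E\|DG_0\|\le\|D\|_F+\sqrt k\|D\|$ and Gaussian concentration.

**Typical fields along a chain.** Given the frame and the Gram matrix $X^\top X$, Eq. (15) recovers the chain from $G$. As in SubSec. (2.3), a union bound over chains therefore costs only the number of frames and Gram matrices, which is $e^{CK^2\ell}$. By isoperimetry, outside a negligible event every chain satisfies

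$$G=G_0+\Delta,\qquad G_0\in\mathcal A,\qquad\|\Delta\|_F\le K\ell.\tag{19}$$

We take $G_0$ to be a nearest point of $\mathcal A$, chosen measurably.

**Typical extensions.** Fix the chain, $G$, $y$ and $r$. Regard Eq. (15) as defining $\nu$ from a standard Gaussian vector $\xi$. Put $p=\mathbb E_\xi\nu$ and

$$\mathcal E=\mathbb E_\xi|x|^2=\sum_ip_i(1-p_i)+|p-m|^2.$$

We call $\xi$ *typical* if the following conditions hold.

- **(T1)** The projections of $\nu-p$ and of $\xi$ onto the span of $\bar p-m$ and the columns of $U$, $DU$, $DG_0$ have norms $\lesssim\sqrt K$.
- **(T2)** $\big||x|^2-\mathcal E\big|\lesssim\sqrt{K\mathcal E}+K$.
- **(T3)** $\big|x\cdot D\xi-\sum_id_i\varphi((Gy-\tau)_i/r)\big|\lesssim\sqrt{gK}$.

The coordinates are independent, and the span has dimension at most $3K+1$. For any given $C_1$, the logarithmic factors can thus be chosen so that $\xi$ is atypical with probability at most $\exp(-K\ell^{C_1})$. This follows from sub-Gaussian tail bounds and Bernstein's inequality, with a net for (T1).

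We claim that, outside a negligible event, every chain satisfies

$$\mu\big(|x|^2\le2n,\ r^2\ge n/4,\ \xi\text{ atypical}\big)\le N^{-5}.\tag{20}$$

Suppose not, and draw $K$ states independently from $\mu$ conditioned on this set. By Eq. (14), their second-moment matrix has norm $\lesssim\Lambda$. By the matrix Chernoff bound, some outcome satisfies $\|\sum xx^\top\|\lesssim K\Lambda+n\lesssim n$.

For any fixed tuple with this bound and with $r^2\ge n/4$, the $K$ vectors $\xi$ are independent of $G$. Their joint covariance has norm at most $\ell^{C_0}$, with $C_0$ independent of $C_1$. By the Gaussian Hölder inequality, they are all atypical with probability at most $\exp(-K^2\ell^{C_1-C_0})$.

All $k+K$ states are recovered from their Gram matrix, $G$ and the vectors $\xi$. The union bound again costs $e^{CK^2\ell}$, and $C_1=C_0+2$ proves the claim.

**Properties of the frame.** By Eq. (13), a set of $\mu$-measure at least $0.9$ satisfies $|x|^2=n(1+\tilde O(\sqrt\varepsilon))$. Let $S_0$ consist of its states that are typical for the empty chain.

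Put $e=\bar p-m$. By Eq. (14), some state of $S_0$ satisfies $|e\cdot x|\lesssim\sqrt K|e|$. For this state $r=|x|$, and (T2) gives $\mathcal E=n(1+o(1))$. Eqs. (3) and (4) then give $\sum w_i\lesssim n$ and $|p_i-\bar p_i|\lesssim\sqrt\varepsilon w_i$. In particular, $|p-\bar p|\lesssim\sqrt K$ and $\sum\bar p_i(1-\bar p_i)\le n(1+o(1))$. By (T1),

$$|e|^2=e\cdot(\bar p-p)+e\cdot(p-\nu)+e\cdot x\lesssim\sqrt K|e|.$$

We have shown that

$$\sum_iw_i\lesssim n,\qquad|\bar p-m|\lesssim\sqrt K,\qquad g\le0.64,\tag{21}$$

where the last bound uses $2/\pi<0.64$. Frames with $n\ge N^{0.51}$ that satisfy Eq. (21) are called *admissible*.

**Linearization.** Suppose that $r=\sigma(1+\tilde O(\sqrt\varepsilon))$ and $b=\sigma(\beta'+\beta'')$, with $\|\beta'\|_\infty\lesssim\sqrt\varepsilon$. Then

$$\Big|\Phi\Big(\frac{b_i-\tau_i}r\Big)-\Phi\Big(\frac{-\tau_i}r\Big)-d_ib_i\Big|\lesssim\varepsilon w_i+\min\big(|\beta_i''|,|\beta_i''|^2\big).\tag{22}$$

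If $|\beta_i''|\le\sqrt\varepsilon$, this follows from the mean value theorem and Eq. (4). Otherwise $|b_i|/\sigma\lesssim|\beta_i''|$, and it follows from the boundedness of $\varphi$ and of $(1+|a|)\varphi'(a)$.

**Regular chains.** Let $A=U^\top DG$. A chain is regular if each initial segment satisfies Eq. (19) and $\|A-g\,\mathrm{Id}\|_F^2\lesssim k\varepsilon$, and each step satisfies

$$|y|\lesssim\sqrt K,\qquad|\Delta y|\lesssim\sigma\sqrt K,\qquad r=\sigma(1+\tilde O(\sqrt\varepsilon)).\tag{23}$$

The logarithmic factors are those produced by the following induction.

Along a regular chain we construct sets $S_0\supset S_1\supset\cdots$ such that $|y|\le y_*=\ell^{C_2}\sqrt K$ on $S_k$, where $y$ refers to the first $k$ states. To obtain $S_k$ from $S_{k-1}$, first remove the exceptional states of Eq. (14) for the three matrices

$$(u^k)^\top,\qquad\Delta U^\top,\qquad\Delta^\top D(\mathrm{Id}-UU^\top),$$

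where $u^k$ is the last column of $U$. If $C_2$ is large, the remaining states satisfy $|y|\le2y_*$. They also satisfy the last two conditions of Eq. (23), with factors independent of $C_2$. Then remove the atypical states, using Eq. (20). Each step loses measure $O(N^{-5})$, so $\mu(S_k)\ge1/2$ for all $k\le K$.

We now recover the bound $|y|\le y_*$. By Eq. (18), Eq. (22) applies to $b=G_0y$, with an error of norm $\tilde O(\sqrt{K\varepsilon})=o(\sqrt K)$. Adding $\Delta y$ changes $p$ by at most $|\Delta y|/r\lesssim\sqrt K$. Also, $|\Phi(-\tau/r)-\bar p|\lesssim\sqrt K$. Together with Eq. (21) and (T1), this gives

$$|y|\le|U^\top(\nu-p)|+|p-m|\le|DG_0y|+\ell^{C_3}\sqrt K\le0.81|y|+\ell^{C_3}\sqrt K,$$

where $C_3$ does not depend on $C_2$. Choosing $C_2>C_3$ gives $|y|\le y_*$. The same calculation shows that $|p-m|\lesssim\sqrt K$.

Finally, extend the chain by a state of $S_k$, and put $u=(x-Uy)/r$. The matrix $A$ gains three pieces.

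- The new column $U^\top D\xi$ has norm $\lesssim\sqrt\varepsilon$, by (T1).
- The new row is the transpose of $\big[G_0^\top D(x-Uy)+\Delta^\top D(\mathrm{Id}-UU^\top)x\big]/r$. The first term in the bracket is $\tilde O(\sqrt K)$, by (T1) and $x=(\nu-p)+(p-m)$. The second is $\tilde O(\sqrt\Lambda K/\sigma)=\tilde O(\sqrt K)$, by the choice of $S_k$. So the row has norm $\lesssim\sqrt\varepsilon$.
- The new diagonal entry is $u\cdot D\xi$. By Eqs. (4), (18) and (23), $|\varphi((Gy-\tau)/r)-\sigma d|\lesssim\sqrt K$. Hence (T3) gives $u\cdot D\xi=(\sigma g+\tilde O(\sqrt K))/r=g+\tilde O(\sqrt\varepsilon)$.

Thus $\|A-g\,\mathrm{Id}\|_F^2$ increases by $\tilde O(\varepsilon)$. The extension is regular, and Eq. (17) holds.

#### 2.4.6 The Case of Large Variance: Mean Number of Regular Chains

Fix an admissible frame, a regular chain of length $k<K$, and $G$. In this subsection we proved that

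$$\sum_{\nu\text{ satisfying Eq. (23)}}P_{y(\nu),r(\nu)}(\nu)\le(1-g)^{-k}e^{C\sqrt N}.\tag{24}$$

The exact base $1-g$ is essential, because $K$ is much larger than $\sqrt N$.

If $k\le K/\ell^2$, the pair $(y,r)$ takes at most $N^{C(k+1)}\le e^{C\sqrt N}$ values. Each value contributes at most one, so we may assume $k>K/\ell^2$.

We may also fix $r$. Rounding it to relative precision $N^{-10}$ changes Eq. (16) by a bounded factor, and leaves polynomially many values. Finally, we may discard the states with $P_{y,r}(\nu)<e^{-n\ell^2}$, since the sum has at most $e^{Cn\ell}$ terms.

**From a sum to a volume.** Let $\eta=\varepsilon^{1/12}$, and let $B\subset\mathbb R^k$ be the centered ball of radius $\eta\sqrt k$. A symmetric subset of $B$, with at least half its volume, consists of points $\zeta$ such that

$$\|G_0\zeta\|_\infty\lesssim\eta\sqrt K,\qquad|\Delta\zeta|\lesssim\eta K.$$

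Expand $\log P_{y+\zeta,r}(\nu)$ in $\zeta$ and average over this subset. The linear term vanishes.

Let $\alpha_i$ be the argument of the $i$th factor in Eq. (16). If $|(\Delta\zeta)_i|\le\eta\sqrt K$, the $i$th remainder is $\lesssim\eta^2\varepsilon(-\log\Phi(\alpha_i)+1/N)$, by Eqs. (3) and (4). Otherwise it is $\lesssim(\Delta\zeta)_i^2/n$. The total remainder is therefore $\lesssim\eta^2K$.

Write $\nu_\xi(y)=\mathscr H(Gy+r\xi-\tau)$. Let $Y$ be the set defined by the first two conditions of Eq. (23), with logarithmic factors enlarged so that it contains all the points $y+\zeta$ above. By Jensen's inequality and Fubini's theorem, our sum is at most

$$e^{\tilde O(\eta^2K)}\,\frac{\mathbb E_\xi\mathrm{vol}(Y_\xi)}{\mathrm{vol}(B)},\qquad Y_\xi=\{y\in Y:\ y-U^\top(\nu_\xi(y)-m)\in B\}.\tag{25}$$

Define $R_\xi(y)=U^\top(\nu_\xi(y)-\nu_\xi(0))-gy$. The set $(1-g)Y_\xi$ lies in a translate of $B+R_\xi(Y)$. Since $\mathrm{wid}(B)\ge\eta k/2$, Urysohn's inequality gives

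$$\frac{\mathrm{vol}(Y_\xi)}{\mathrm{vol}(B)}\le(1-g)^{-k}\exp\big(2\,\mathrm{wid}(R_\xi(Y))/\eta\big).\tag{26}$$

**The width of the remainder.** By Eq. (23), $\|U-X/\sigma\|_F^2\lesssim K\varepsilon$, and the entries of $X$ are bounded by one. Hence, with probability $1-N^{-10}$, a standard Gaussian vector $\omega\in\mathbb R^k$ satisfies

$$U\omega=u'+u'',\qquad\|u'\|_\infty\lesssim\sqrt\varepsilon,\qquad|u''|+|(A-g\,\mathrm{Id})^\top\omega|\lesssim\sqrt{K\varepsilon}.$$

Fix such an $\omega$. For $y\in Y$, put

$$p(y)=\mathbb E_\xi\nu_\xi(y),\qquad\rho=p(y)-p(0)-DGy,\qquad f=\nu_\xi(y)-\nu_\xi(0)-p(y)+p(0).$$

Then

$$\omega\cdot R_\xi(y)=\omega\cdot(A-g\,\mathrm{Id})y+U\omega\cdot\rho+U\omega\cdot f.$$

The first term is $\lesssim K\sqrt\varepsilon$.

By Eq. (18) and the definition of $Y$, Eq. (22) applies to $b=Gy$ with $|\beta''|\lesssim\sqrt K$. It gives $\|\rho\|_1\lesssim K$ and $|\rho|\lesssim\sqrt K$. So the second term is also $\lesssim K\sqrt\varepsilon$.

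The coordinates of $f$ are independent, centered and bounded. Their total variance is at most $\|p(y)-p(0)\|_1\lesssim n\sqrt\varepsilon$. Apply Bernstein's inequality to $u'\cdot f$ and Hoeffding's inequality to $u''\cdot f$. With probability $1-e^{-K\ell^3}$,

$$|U\omega\cdot f|\lesssim\sqrt\varepsilon\Big(\sqrt{Kn\sqrt\varepsilon}+K\Big)+K\sqrt\varepsilon\lesssim K\varepsilon^{1/4}.$$

To make the bound uniform in $y$, take an $N^{-10}$-net of $Y$, of size $e^{CK\ell}$. Near a net point $y_0$, the vector $\nu_\xi(y)$ can change only at coordinates with $|(Gy_0+r\xi-\tau)_i|\le N^{-8}$. With probability $1-e^{-K\ell^3}$ there are at most $K\ell^3$ of them, and they change $\omega\cdot R_\xi$ by $\tilde O(K\sqrt\varepsilon)$.

By Fubini's theorem, with probability $1-e^{-K\ell^2}$ in $\xi$, the uniform bound fails only on a set of $\omega$ of measure $2N^{-10}$. This set contributes $o(1)$ to the width, because $|R_\xi|\le N$. We conclude that $\mathrm{wid}(R_\xi(Y))\lesssim K\varepsilon^{1/4}$.

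For the exceptional $\xi$, the trivial bound $\mathrm{vol}(Y)/\mathrm{vol}(B)\le e^{CK\ell}$ suffices. The total error in the exponents of Eqs. (25) and (26) is $\tilde O(K\varepsilon^{1/6})=o(\sqrt N)$, which proves Eq. (24). Conditioning successively on the initial segments of the chain, we obtain

$$\mathbb E\mathcal N\le(1-g)^{-K^2/2}e^{CK\sqrt N}.\tag{27}$$

### 2.5 The Determinant of the Linearized Network

The first factor in Eq. (27) is too large for our purpose. In this subsection we showed that it is canceled by the $K$th power of a determinant, and that this determinant is not too small.

#### 2.5.1 Moments

For every complex diagonal matrix $D$ with $\|D\|_F<1$, and every even $k$,

$$\mathbb E|\det(\mathrm{Id}-DJ)|^k\le(1-\|D\|_F^2)^{-k^2/2}.\tag{28}$$

This follows from a standard type of duality for the real Ginibre ensemble (compare [14, Sec. 5]). We include the derivation.

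Write each determinant in $\prod_{a\le k}\det(\mathrm{Id}-D^aJ)$ as a Berezin integral over variables $\bar\chi^a_i,\chi^a_i$. Averaging over $J$ produces the factor

$$\exp\sum_{a<b}\Big(\sum_id_i^ad_i^b\bar\chi_i^a\bar\chi_i^b\Big)\Big(\sum_j\chi_j^b\chi_j^a\Big).$$

Decouple it with an antisymmetric $k\times k$ matrix $\Omega$ whose upper entries are independent standard complex Gaussians. Integrating site by site gives

$$\mathbb E\prod_a\det(\mathrm{Id}-D^aJ)=\mathbb E_\Omega\prod_i\sum_{\mathcal S\subset\{1,\dots,k\}}\Big(\prod_{a\in\mathcal S}d_i^a\Big)|\mathrm{Pf}\,\Omega_{\mathcal S}|^2.$$

By the unitary normal form of $\Omega$, the sum of $|\mathrm{Pf}\,\Omega_{\mathcal S}|^2$ over $|\mathcal S|=2j$ is the $j$th elementary symmetric function of nonnegative numbers with total $t=\sum_{a<b}|\Omega_{ab}|^2$. It is therefore at most $t^j/j!$.

Take half of the $D^a$ equal to $D$, and half equal to $\bar D$. The product over $i$ has modulus at most $e^{t\|D\|_F^2}$, and averaging over $\Omega$ gives Eq. (28).

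#### 2.5.2 The Determinant Given a Regular Chain

Fix an admissible frame, a regular chain of length $K$, $G$, and $z\in[1-1/N,1]$. We claim that

$$\mathbb E\big[\det(\mathrm{Id}-zDJ)^K\,\big|\,G\big]\le(1-g)^{K^2/2}e^{CK\sqrt N}.\tag{29}$$

Complete $U$ to an orthogonal matrix $(U,U_\perp)$. Then $J'=JU_\perp$ is standard Gaussian and independent of $G$. In this basis, $\mathrm{Id}-zDJ$ becomes

$$\begin{pmatrix}\mathrm{Id}-zA&-zU^\top DJ'\\-zU_\perp^\top DG&\mathrm{Id}-zU_\perp^\top DJ'\end{pmatrix}.$$

With the other three blocks and the singular vectors fixed, the determinant is affine in each singular value of $zA-g\,\mathrm{Id}$. A singular value $t/\ell$ with $t>1$ is an affine combination of $0$ and $1/\ell$. The absolute values of the two coefficients sum to $2t-1\le e^{t^2}$.

By Minkowski's inequality, we may therefore replace $zA$ by a matrix $A'$ with $\|A'-g\,\mathrm{Id}\|\le1/\ell$. The cost in the $L^K$ norm is a factor $\exp(\ell^2\|zA-g\,\mathrm{Id}\|_F^2)=e^{o(\sqrt N)}$.

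By the Schur complement formula, the new determinant is $\det(\mathrm{Id}-A')\det(\mathrm{Id}-LJ')$, where

$$L=zU_\perp^\top D+z^2U_\perp^\top DG(\mathrm{Id}-A')^{-1}U^\top D.$$

Eq. (19) gives $\|DG\|_F\lesssim\sqrt K$, so $\|L\|_F\le\sqrt g+\tilde O(\sqrt\varepsilon)$. By rotational invariance, Eq. (28) applies to $\det(\mathrm{Id}-LJ')$, with the singular values of $L$ as diagonal entries. The $K$th moment of the new determinant is thus at most

$$(1-g+1/\ell)^{K^2}(1-g-1/\ell)^{-K^2/2}.$$

Since $K/\ell\le3\sqrt N$, this proves Eq. (29).

#### 2.5.3 A Lower Bound for All the Frames

Let $\mathcal Z=\{1-j/N^2:0\le j\le N\}$. We claim that, outside a negligible event, every admissible frame satisfies

$$\max_{z\in\mathcal Z}|\det(\mathrm{Id}-zDJ)|\ge e^{-C\sqrt N}.\tag{30}$$

**An upper bound on a complex ball.** Let $\Pi(d)=\det(\mathrm{Id}-\mathrm{diag}(d)J)$ for $d\in\mathbb C^N$, and let $k=2\lceil\sqrt N\rceil$. The function $|\Pi|^k$ is subharmonic. Its supremum on $|d|\le0.9$ is therefore at most $19^{2N}$ times its average on $|d|\le0.95$. By Eq. (28) and Markov's inequality, outside a negligible event,

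$$\sup_{|d|\le0.9}|\Pi(d)|\le e^{C\sqrt N}.\tag{31}$$

**The number of zeros.** We used the following identity for Schur polynomials of a real matrix $E$, averaged over a Haar orthogonal matrix $O$. It combines [14, Eq. (2.6)] with the integral formula for zonal polynomials [15, Ch. XI]. The mean of $s_\lambda(EO)$ vanishes unless $\lambda=2\kappa$, and

$$\mathbb E_Os_{2\kappa}(EO)=\mathbb E_O\prod_j{\det}_j(O^\top E^\top EO)^{\kappa_j-\kappa_{j+1}},$$

where $\det_j$ is the $j$th leading principal minor.

Fix an admissible frame, and set $E=1.2DJ$ and $M=\lfloor n/100\rfloor$. The law of $E$ is invariant under $E\mapsto EO$. Let $Q$ be the squared norm of a column of $E$. Gaussian integration by parts gives

$$\mathbb EQ^{j+1}\le1.44(g+2j\|D\|^2)\,\mathbb EQ^j\le0.93\,\mathbb EQ^j\qquad(j\le M).$$

By Hadamard's inequality and the independence of the columns, $0\le\mathbb Es_{2\kappa}(E)\le0.93^{|\kappa|}$ whenever $\kappa_1\le M$.

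For real $t$, let $-z_1,\dots,-z_{2M}$ be the $M$th roots of $e^{it}$ and of $e^{-it}$. The dual Cauchy identity gives

$$|\det(\mathrm{Id}-e^{it}E^M)|^2=\sum_{\lambda_1\le2M}s_\lambda(E)\,s_{\lambda'}(z_1,\dots,z_{2M}).$$

The complete symmetric functions of these $2M$ numbers have generating function $[(1-e^{it}(-u)^M)(1-e^{-it}(-u)^M)]^{-1}$, so $|h_j|\le j+1$. By the Jacobi–Trudi formula, $|s_{\lambda'}|\le(2M)!\,(N+2M)^{2M}\le e^{CM\ell}$.

The series $\sum_\kappa0.93^{|\kappa|}$ over all partitions converges. Averaging over $t$ and using Jensen's formula and inequality, we find that the eigenvalues $e_i$ of $E$ satisfy

$$\mathbb E\prod_i\max(1,|e_i|)^{2M}\le e^{CM\ell}.$$

Each zero of $z\mapsto\Pi(zd)$ in $|z|\le1.1$ corresponds to an eigenvalue with $|e_i|\ge12/11$. There are more than $N\ell^2/n$ such zeros with probability at most $e^{-cN\ell^2}$. Outside a negligible event, every admissible frame therefore has $\tilde O(N^{0.49})$ zeros in this disk.

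**Proof of Eq. (30).** Divide $\Pi(zd)$ by its Blaschke product in $|z|<1.1$. The quotient has no zeros, and its modulus is at least $1$ at the origin. Since $|d|\le0.8$, Eq. (31) bounds its modulus by $e^{C\sqrt N}$. Harnack's inequality then bounds its modulus from below by $e^{-C\sqrt N}$ on $|z|\le1$.

Some point of $\mathcal Z$ lies at distance at least $1/(2N^2)$ from all the zeros. At that point the Blaschke product has modulus at least $\exp(-\tilde O(N^{0.49}))$. This proves Eq. (30).

## 3 Results

Our main result gives the order of the largest degree of multistability on the logarithmic scale.

**Theorem 1.** *Consider the Gaussian network of SubSec. (2.1), with any autapse probability $P^{\rm aut}\in[0,1]$ and one freely chosen stimulus per neuron. There are absolute constants $c,C>0$ such that, for all large $N$,*

$$\mathbb P\Big(e^{c\sqrt N}\le\mathcal M^*\le e^{C\sqrt N}\Big)\ge1-e^{-cN^{2/5}}.$$

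*Proof.* The lower bound was proved in SubSec. (2.2). For the upper bound, take $S$ and its frame as in SubSecs. (2.4.1) and (2.4.2). If $n<N^{0.51}$, the bound was proved in SubSec. (2.4.4). Otherwise the frame is admissible, and Eq. (17) holds by SubSec. (2.4.5).

Whether a given sequence is a regular chain depends only on $G$. For every fixed admissible frame and every $z\in\mathcal Z$, Eqs. (27) and (29) therefore give

$$\mathbb E\big[\mathcal N\det(\mathrm{Id}-zDJ)^K\big]\le e^{CK\sqrt N}.$$

The integrand is nonnegative because $K$ is even. There are at most $e^{CK\sqrt N}$ choices of the frame and of $z$. By Markov's inequality, outside a negligible event the same bound holds without the expectation, with a larger $C$, for all these choices at once.

Combining this with Eq. (17), we get

$$|S|\,\max_{z\in\mathcal Z}|\det(\mathrm{Id}-zDJ)|\le e^{C\sqrt N}.$$

Eq. (30) now gives $|S|\le e^{C\sqrt N}$. ∎

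The next theorem treats three other versions of the model of [10].

**Theorem 2.** *The following statements hold for all large $N$.*

*(a) Split the neurons of the Gaussian network into a fixed number of populations. Multiply each row of $J$ by any positive number, and add to $J$ any matrix whose columns are equal within each population. Then the conclusion of Theorem 1 still holds.*

*(b) Let $P^{\rm aut}=1$, and let groups of neurons, fixed in advance, share $\mathfrak P$ stimuli. With probability at least $1-1/N$, every point of the $\mathfrak P$-dimensional diagram of the Gaussian network has degree at most $\exp(C\sqrt{\mathfrak P}\log N)$.*

*(c) Let all $N^2$ weights be i.i.d. with any distribution, which may depend on $N$ and may have an atom at zero. With probability at least $1-e^{-N}$,*

$$\log\mathcal M^*\le CN\frac{\log\log N}{\log N}.$$

*Proof.* (a) Suppose there are $R$ populations. On the states with prescribed numbers of active neurons in each population, the added matrix acts as a constant stimulus. Adding or removing it therefore changes $\mathcal M^*$ by a factor of at most $(N+1)^R$. The row factors have no effect, by (M1).

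(b) Use the shared-stimuli form of Eq. (9), with $k=\lceil\sqrt{\mathfrak P}\rceil$, and Markov's inequality.

(c) Use the second case of Eq. (9), with $k=\lfloor\frac12\log_2N\rfloor$, and Markov's inequality. ∎

Part (a) allows excitatory and inhibitory mean weights of any strength. By part (b), a degree $e^{c\sqrt N}$ requires at least of order $N/\log^2N$ distinct stimuli, when the groups are fixed in advance. By part (c), no i.i.d. ensemble, however sparse or heavy-tailed, can be made exponentially multistable by its stimuli.

## 4 Discussion

We studied the largest degree in the multistability diagram of a random binary network. With i.i.d. weights, a stimulus chosen in advance supports at most $N+1$ stationary states on average. In the Gaussian network, a stimulus adapted to the weights supports $e^{\Theta(\sqrt N)}$ of them. The simple selection rule of SubSec. (2.2), followed by a suitable choice of stimuli for the selected neurons, is optimal up to the constant in the exponent.

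### 4.1 Progress with Respect to Previous Work

The calculations in [3–8] concern parameters that do not depend on the realization of the weights. The formulas in [10] cover the whole stimuli space, but treat one state at a time. The studies of input control in [1, 2] concern graded units, and address their dynamical phases and expressivity. To our knowledge, neither a superpolynomial lower bound nor a subexponential upper bound on $\mathcal M^*$ was available.

Several of our ingredients have known antecedents.

- The reduction of moments to sums over overlaps is classical for asymmetric networks [5, 6]. So is the observation that reciprocity increases the number of stationary states [5].
- The combination of a second moment with isoperimetry in SubSec. (2.2.1) adapts an argument of Talagrand [16].
- SubSec. (2.4.2) is a variational relative of the pinning decompositions of [17, 18], and Eq. (12) is a form of entropic independence [19].
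- The determinant weight was suggested by the Kac–Rice formula [20], and by the role of cycles in the fluctuations of spin glasses [21].

### 4.2 Limitations of Our Approach

The two constants in Theorem 1 do not match. The upper bound relies on the rotational invariance of Gaussian rows. We did not prove it for diluted or non-Gaussian networks, or for variances that depend on the presynaptic population. Parts (b) and (c) of Theorem 2 are upper bounds only.

Moreover, we counted stationary states without estimating their basins of attraction. Our results do not show that the states can be retrieved efficiently, or that prescribed patterns can be stored.

### 4.3 Future Directions

We conjecture that $N^{-1/2}\log\mathcal M^*$ converges in probability to a constant that depends on $P^{\rm aut}$. The formal expansion

$$-\log\det(\mathrm{Id}-DJ)=\sum_{k\ge1}\frac{\mathrm{tr}(DJ)^k}k$$

suggests that this constant is the ground-state energy of a mixed spin glass whose variables are the neural gains. It also remains open how $\log\mathcal M^*$ changes as the connection probability decreases toward the sparse regime.
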